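# Wild Bootstrap and Maximum Likelihood for Shared Frailty Models with Arbitrary Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large sample theory of semiparametric shared frailty models was developed for identically distributed clusters of bounded size, and the general martingale theory of the wild bootstrap excludes these models. We dispense with upper bounds and balance conditions on the cluster sizes: one cluster may contain almost the whole sample. We assume that the number $m$ of clusters tends to infinity and that a positive fraction of them have at least two members. Covariates are bounded, time-constant and nondegenerate, and censoring is independent with a positive chance of complete follow-up. The frailty has positive variance and comes from a correctly specified family, which may be gamma, lognormal or inverse Gaussian.

The nonparametric maximum likelihood estimator, with its Euclidean parameters restricted to a compact set, is then consistent, and it is asymptotically Gaussian given the frailties of the most influential clusters. With $n$ individuals, the frailty variance and the level of the baseline hazard are estimated at the exact rate $m^{-1/2}$, and the shape of the baseline hazard at the rate $n^{-1/2}$. Regression coefficients have rates in between, determined by the design. A wild bootstrap with one multiplier per observed event reproduces the joint limit law and gives asymptotically exact intervals and bands. With one multiplier per cluster, the coverage probability can tend to zero.

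## 1 Introduction

Suppose that a therapy is evaluated in sixty hospitals, one of which recruits two thousand patients while most others recruit a handful. Patients of the same hospital tend to fare alike. The usual remedy is to multiply their hazards by a common unobserved factor, the frailty. The investigator then wants an interval for the treatment effect, another for the variation between hospitals, and a time-simultaneous band for the survival curve. Some of these quantities are learned from every patient and others only from every hospital. Moreover, their precision depends on the unobserved frailties of the largest hospitals.

Bands for survival curves are commonly computed with the wild bootstrap of Lin, Wei and Ying (1993). General multipliers were admitted by Beyersmann, Di Termini and Pauly (2013), and Bluhmki et al. (2019) attached a separate multiplier to every jump. Dietrich, Dobler and de Gunst (2023) united such procedures in one martingale framework. They require independent and identically distributed intensities, and they single out shared frailty models as a case in which this fails.

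The obstacle goes beyond resampling, because the behaviour of the estimator is itself unknown in the situation described above. The nonparametric maximum likelihood estimator (NPMLE) was developed by Nielsen et al. (1992). Its consistency and asymptotic normality were proved for gamma frailties by Murphy (1994, 1995) and Parner (1998), and for other random effects by Zeng and Lin (2007) and Gamst, Donohue and Xu (2009). Zucker, Gorfine and Hsu (2008) treated a related estimator. These works consider independent copies of one cluster of bounded size, so that all parameters share one rate. For parametric mixed models with growing clusters, different rates were found by Nie (2007) and Jiang, Wand and Bhaskaran (2022). We know of no corresponding theorem with an unspecified baseline hazard.

For clustered data, multipliers are customarily assigned to whole clusters, as in Spiekerman and Lin (1998). Already in linear models, this can work badly when the sizes are very unequal (MacKinnon and Webb, 2017).

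In this paper we derive the limit law of the NPMLE, and justify a wild bootstrap for it, under conditions that place no upper bound on the cluster sizes (Assumptions 2.1 and 2.2). Bounded, growing and dominating clusters may occur together. We apply the replacement rule of Dietrich et al. to the martingales of the *observed* filtration. Each event receives its own multiplier, although events in a cluster are dependent. The resulting procedure finds the different rates, and the random limiting variance, without being told which regime applies.

From Murphy's work we borrow the comparison with a step function built from the true parameters, and the view of the information as a multiplication operator plus a smoothing operator. The new ingredients are a norm that separates variation within clusters from variation between them, and bounds on the likelihood and its maximizer that are uniform in the cluster sizes.

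Section 2 introduces the model and the limit theorem for the NPMLE. Section 3 treats the wild bootstrap. Examples follow in Section 4 and a discussion in Section 5. The proofs are collected in the appendix.

## 2 General Set-Up and a Weak Convergence Result for the Maximum Likelihood Estimator

Cluster $i=1,\dots,m$ has $n_i\ge1$ members, and $n=\sum_i n_i$. Member $j$ has a nonrandom covariate vector $Z_{ij}\in\mathbb R^d$ and an event time $T_{ij}$. The frailties $W_1,\dots,W_m$ are i.i.d. with parameter $\theta_0$. Given the frailties, the event times are independent with
$$\mathbb P(T_{ij}>t\mid W_1,\dots,W_m)=\exp\{-W_ie^{\beta_0^\top Z_{ij}}A_0(t)\},\qquad t\in[0,\tau].$$
Here $A_0$ is continuous and strictly increasing, with $A_0(0)=0$. For censoring times $C_{ij}\in[0,\tau]$ we observe
$$N_{ij}(t)=1\{T_{ij}\le t\wedge C_{ij}\},\qquad Y_{ij}(t)=1\{T_{ij}\wedge C_{ij}\ge t\}.$$
We write $N_i=\sum_jN_{ij}$, $Y_i=\sum_jY_{ij}$, $N=\sum_iN_i$ and $D_i=N_i(\tau)$. Put
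$$K(D,H,\theta)=\log \mathbb E_\theta(W^De^{-WH}),\qquad w(D,H,\theta)=e^{K(D+1,H,\theta)-K(D,H,\theta)}.$$
Thus $w$ is the posterior mean of a frailty after $D$ events and exposure $H$. With $A\{t\}$ denoting a jump, the log-likelihood is
$$\ell(\beta,\theta,A)=\sum_i\Big[\sum_j\int(\beta^\top Z_{ij}+\log A\{t\})\,dN_{ij}(t)+K\Big(D_i,\sum_je^{\beta^\top Z_{ij}}\!\int Y_{ij}\,dA,\ \theta\Big)\Big].\tag{1}$$
The NPMLE $(\hat\beta,\hat\theta,\hat A)$ is any measurable global maximizer. Here $\beta$ ranges over a compact set $\mathcal B$, $\theta$ over a compact interval $\Theta\subset(0,\infty)$, and $A$ over all increasing step functions that jump at the observed event times.

**Assumption 2.1.** For $\theta\in\Theta$, the variable $\log W$ has a density $e^{-\psi(b,\theta)}$ on $\mathbb R$, and:

(i) $\mathbb E_\theta W=1$ and $\mathrm{Var}_\theta W=\theta$;

(ii) $\psi$ is three times continuously differentiable, and convex in $b$;

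(iii) the partial derivatives of $\psi$ of orders one to three are bounded by a constant times a power of $\omega(b)$, and $\sup_\theta\mathbb E_\theta\,\omega(\log W)^r<\infty$ for all $r>0$. Here $\omega(b)=e^b$ for $b\ge0$, and on $b<0$ the function $\omega$ is either $1+|b|$ or $e^{|b|}$.

Let $X_{ij}=(1,Z_{ij}^\top)^\top$, with cluster mean $\bar X_i$. The design enters through
$$V_i=\bar X_i^{\otimes2}+\sum_j(X_{ij}-\bar X_i)^{\otimes2},\qquad V=\sum_iV_i.$$
In $V$, each cluster mean counts once, whatever the size of the cluster.

**Assumption 2.2.** The parameter $(\beta_0,\theta_0,A_0)$ is fixed, with $(\beta_0,\theta_0)$ interior to $\mathcal B\times\Theta$. There is a constant $\kappa$ such that, for all $m$:

(i) the $C_{ij}$ are independent of each other and of the frailties and event times, and $\mathbb P(C_{ij}=\tau)\ge1/\kappa$;

(ii) $|Z_{ij}|\le\kappa$, and the smallest eigenvalue of $V$ is at least $m/\kappa$;

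(iii) at least $m/\kappa$ clusters have two or more members.

Limits are taken as $m\to\infty$. Subject to this assumption, the sizes, covariates and censoring laws may change with $m$ in any way. The results are therefore uniform over such designs. We study the normalized error
$$\mathcal E_m=\Bigg(V^{1/2}\binom{\hat A(\tau)/A_0(\tau)-1}{\hat\beta-\beta_0},\ \sqrt m(\hat\theta-\theta_0),\ \sqrt n\Big(\frac{\hat A(\cdot)}{\hat A(\tau)}-\frac{A_0(\cdot)}{A_0(\tau)}\Big)\Bigg)\tag{2}$$
in $\mathbb R^{d+2}\times D[0,\tau]$. We call $A_0(\tau)$ the level and $A_0/A_0(\tau)$ the shape of the baseline hazard.

A *direction* is a triple $u=(x,v,k)$. Here $x=(x_0,\dots,x_d)^\top$, $k\in\mathbb R$, and $v$ is a function of bounded variation with $\int v\,dA_0=0$. Moving in this direction adds $k$ to $\theta_0$ and adds
$$f_{ij}(t)=x^\top X_{ij}+v(t)$$
to the log-hazards. With $\|v\|_{BV}$ denoting supremum norm plus total variation, we use the norms
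$$\|u\|^2=x^\top Vx+n\|v\|_{BV}^2+mk^2,\qquad \|u\|_2^2=x^\top Vx+n\!\int v^2dA_0+mk^2.$$
The coordinates of (2) correspond to the family $\mathcal F$ of linear functionals
$$u\mapsto(V^{1/2}x)_r,\qquad u\mapsto\sqrt m\,k,\qquad u\mapsto\frac{\sqrt n}{A_0(\tau)}\int_0^tv\,dA_0,$$
and we denote them by $\mathcal E_m(F)$, $F\in\mathcal F$.

Write
$$N_i[f]=\sum_j\int f_{ij}\,dN_{ij},\qquad H_i[f]=\sum_j\int f_{ij}Y_{ij}e^{\beta_0^\top Z_{ij}}dA_0,$$
and let $H_i(t)=H_i[1_{[0,t]}]$ and $H_i=H_i(\tau)$. The log-likelihood ratio in direction $u$ is $\Lambda(u)=\sum_i\Lambda_i(u)$, where
$$\Lambda_i(u)=N_i[f]+K(D_i,H_i[e^f],\theta_0+k)-K(D_i,H_i,\theta_0).$$
The score $U=\sum_iU_i$ is its first derivative at zero. The observed information $J=\sum_iJ_i$ is minus its second derivative there.

In general $J$ has no deterministic limit. Define the leverage
$$p_i=\mathrm{tr}(V^{-1}V_i)+n_i/n+1/m,$$
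and call cluster $i$ *influential* if $p_i>m^{-1/4}$. Since $\sum_ip_i=d+3$, there are at most $(d+3)m^{1/4}$ such clusters. Let $\mathcal W_m$ be the $\sigma$-field generated by their frailties. For an influential cluster put
$$U_i^\circ(u)=N_i[f-\mathring f_i]-W_iH_i[f-\mathring f_i],\qquad \mathring f_i=\frac{\mathbb E(H_i[f]\mid W_i)}{\mathbb E(H_i\mid W_i)}.$$
For the other clusters put $U_i^\circ=U_i$. Finally, let $U^\circ=\sum_iU^\circ_i$ and
$$I(u,u')=\mathrm{Cov}(U^\circ(u),U^\circ(u')\mid\mathcal W_m).$$
This classification serves the theory only. No estimator or resampling step uses it.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2 there is $\Gamma=O_P(1)$ such that, with probability tending to one:*

*(i) $\Gamma^{-1}\|u\|_2^2\le I(u,u)\le\Gamma\|u\|_2^2$ for all $u$;*

*(ii) for each $F\in\mathcal F$ there is a direction $u_F$ with $I(u_F,\cdot)=F$ and $\|u_F\|\le\Gamma$.*

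*Moreover, $\sup_{\|u\|,\|u'\|\le1}|J(u,u')-I(u,u')|=o_P(1)$, and $U(u)-U^\circ(u)=o_P(1)$ for every nonrandom sequence with $\|u\|\le1$.*

Let $w_i=w(D_i,H_i,\theta_0)=\mathbb E(W_i\mid\text{data})$, and define
$$R(t)=\sum_{i,j}w_iY_{ij}(t)e^{\beta_0^\top Z_{ij}},\qquad d\tilde A=dN/R.$$
A hat indicates evaluation at the NPMLE. Differentiating (1) in the jumps gives $d\hat A=dN/\hat R$. Hence the NPMLE is reached from $(\beta_0,\theta_0,\tilde A)$ along the direction $\hat u$ given by
$$\hat x_0+\hat v=\log(R/\hat R),\qquad(\hat x_1,\dots,\hat x_d)^\top=\hat\beta-\beta_0,\qquad\hat k=\hat\theta-\theta_0.$$

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, the NPMLE exists and $\|\hat u\|=O_P(1)$.*

We can now state the limit theorem. Below, $\mathcal L$ denotes a law and $\mathsf d$ the Prohorov distance.

**Theorem 2.5.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal N_m$ be the $\mathcal W_m$-measurable centred Gaussian law with covariance $I(u_F,u_{F'})$, $F,F'\in\mathcal F$. Then:*

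*(i) $\sup_{F\in\mathcal F}|\mathcal E_m(F)-U(u_F)|\to0$ in probability;*

*(ii) $\mathsf d[\mathcal L(\mathcal E_m\mid\mathcal W_m),\mathcal N_m]\to0$ in probability;*

*(iii) for some $\Gamma=O_P(1)$, with probability tending to one, the covariance of $\mathcal N_m$ lies between $\Gamma^{-1}$ and $\Gamma$ times that of a standard normal vector paired with an independent Brownian bridge in the time $A_0(t)/A_0(\tau)$.*

*Proof.* See the appendix. ∎

By (iii), all rates in (2) are exact. If the cluster sizes are bounded, no cluster is influential for large $m$, and $\mathcal N_m$ is nonrandom.

**Remark 2.6.** The condition $m\to\infty$ is necessary for consistency. The total variation distance between the laws of the data under two values of $\theta$ is at most that between the two laws of $(W_1,\dots,W_m)$. For bounded $m$ the latter stays away from one, however large the clusters are.

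## 3 The Wild Bootstrap for Shared Frailty Models and a Weak Convergence Result

By the innovation theorem (Andersen et al., 1993; Nielsen et al., 1992), the intensity of $N_{ij}$ in the observed filtration is
$$\lambda_{ij}(t)=w(N_i(t-),H_i(t),\theta_0)\,Y_{ij}(t)e^{\beta_0^\top Z_{ij}}$$
with respect to $dA_0$. Thus $M_{ij}=N_{ij}-\int\lambda_{ij}\,dA_0$ is a martingale, and $U(u)=\sum_{i,j}\int g_{ij}\,dM_{ij}$, where $g_{ij}$ is the derivative of $\log\lambda_{ij}$ in direction $u$. These martingales are dependent within a cluster, but they are orthogonal. Following Dietrich et al. (2023), we replace $dM_{ij}$ by $G_{ij}\,dN_{ij}$ and estimate the integrands.

**Replacement 3.1.** Let $\vartheta$ collect $\beta$, $\theta$ and the logarithms of the jumps of $A$. Let $\hat J$ be minus the Hessian of (1) at $\hat\vartheta$.

(i) For each observed event $T=T_{ij}$, let $\hat g_{ij}$ be the gradient at $\hat\vartheta$ of
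$$\beta^\top Z_{ij}+\log A\{T\}+\log w\Big(N_i(T-),\ \sum_le^{\beta^\top Z_{il}}\!\int_{[0,T)}Y_{il}\,dA,\ \theta\Big).$$

(ii) Draw i.i.d. multipliers $G_{ij}$ from a fixed law with mean zero and variance one, independently of everything else. Put $U^*=\sum G_{ij}\hat g_{ij}$, summing over the observed events.

(iii) Write $\hat J^{-1}U^*=(\beta^*-\hat\beta,\ \theta^*-\hat\theta,\ h^*)$ and put $A^*(t)=\int_0^t(1+h^*)\,d\hat A$.

The model is fitted only once. Let $\mathcal E_m^*$ be (2) with $(\beta^*,\theta^*,A^*)$ in place of the NPMLE and the NPMLE in place of the true parameter.

A direction $u$ determines a tangent vector for $\vartheta$, whose jump components are $x_0+v(T)$. So $\hat g_{ij}(u)$, $U^*(u)$ and $\hat J(u,u')$ are well defined. The next lemma concerns the jumps and the conditional variance of the resampled score.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, for every nonrandom sequence with $\|u\|\le1$,*
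$$\max|\hat g_{ij}(u)|=o_P(1),\qquad\sum\hat g_{ij}(u)^2=I(u,u)+o_P(1).$$

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, $\hat J$ is invertible with probability tending to one, and*
$$\mathsf d\big[\mathcal L(\mathcal E_m^*\mid\mathrm{data}),\ \mathcal L(\mathcal E_m\mid\mathcal W_m)\big]\to0\quad\text{in probability.}$$

*Proof.* See the appendix. ∎

The bootstrap thus estimates a conditional law. As in Cavaliere and Georgiev (2020), this is enough for unconditional coverage. For a fixed $z$, let
$$S(t\mid z)=\exp K(0,e^{\beta_0^\top z}A_0(t),\theta_0)$$
be the marginal survival function. Its resampled error is defined as the derivative of this functional at the NPMLE, applied to $(\beta^*-\hat\beta,\theta^*-\hat\theta,A^*-\hat A)$.

**Corollary 3.4.** *Let Assumptions 2.1 and 2.2 hold and let $0<\alpha<1$. Consider one of the following targets:*

- *$c_m^\top\beta_0$, for any nonrandom $c_m\ne0$;*
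- *$\theta_0$;*
- *the shape $A_0/A_0(\tau)$ on $[0,\tau]$;*
- *$S(\cdot\mid z)$ on $[0,\tau]$.*

*Centre an interval or band at the NPMLE. Take as half-width the conditional $(1-\alpha)$-quantile of the absolute resampled error, or of its supremum over time. Then the coverage probability tends to $1-\alpha$.*

The customary alternative replaces $U^*$ by $\sum_iG_i\hat U_i$, where $\hat U_i$ is the gradient at $\hat\vartheta$ of the $i$-th summand of (1). That scheme can break down completely.

**Proposition 3.5.** *In addition to Assumptions 2.1 and 2.2, suppose that $n_1/n\to1$ and that the smallest eigenvalue of $\sum_{i,j}(Z_{ij}-\bar Z_i)^{\otimes2}$ is at least $n/\kappa$. With one multiplier per cluster, the interval for any component of $\beta_0$ has coverage probability tending to zero.*

## 4 Examples

**Example 4.1** (Gamma frailty). Up to a function of $\theta$, we have $\psi=(e^b-b)/\theta$. Assumption 2.1 holds with the first choice of $\omega$. Since $w=(1+\theta D)/(1+\theta H)$, an event at time $T$ has the weight
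$$\hat g_{ij}(u)=f_{ij}(T)-\frac{\hat\theta\hat H_i[f1_{[0,T)}]}{1+\hat\theta\hat H_i(T-)}+k\Big(\frac{N_i(T-)}{1+\hat\theta N_i(T-)}-\frac{\hat H_i(T-)}{1+\hat\theta\hat H_i(T-)}\Big).$$
For a change of level, $f\equiv1$ and $k=0$, this equals $1/(1+\hat\theta\hat H_i(T-))$. Only the early events of a large cluster then carry appreciable weight. This is how independent multipliers for all events produce the slow rate $m^{-1/2}$.

**Example 4.2** (Lognormal and inverse Gaussian frailties). Up to functions of $\theta$, these families have
$$\psi=\frac{(b+\sigma^2/2)^2}{2\sigma^2},\quad\sigma^2=\log(1+\theta),\qquad\text{and}\qquad\psi=\frac b2+\frac{e^b+e^{-b}}{2\theta}.$$
Assumption 2.1 holds with the first and the second choice of $\omega$, respectively.

**Example 4.3** (Multicentre trials). Let treatment be the only covariate, and let every centre treat between one third and two thirds of its patients. Then Assumption 2.2(ii) and (iii) hold, and the treatment effect has the rate $n^{-1/2}$. If instead half of the centres treat all their patients and the others none, then (ii) holds and, given (iii), the rate is $m^{-1/2}$. The same resampling algorithm applies in both cases.

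**Example 4.4** (Fine–Gray model with centre effects). In the model of Katsahian et al. (2006), a shared frailty multiplies the subdistribution hazard. Let $T_{ij}$ be the time of the event of interest, and $T_{ij}=\infty$ after a competing event. With censoring-complete data, $N_{ij}$ and $Y_{ij}$ are observable. Under Assumptions 2.1 and 2.2, Corollary 3.4 then gives bands for the marginal cumulative incidence function $1-S(\cdot\mid z)$.

## 5 Discussion

We have obtained one limit theorem, and one resampling method, for shared frailty models ranging from pairs to studies dominated by a single centre. Orthogonality of the observed martingales takes over the role that independence plays in the usual theory of the wild bootstrap.

The method relies on the frailty model. Multipliers for whole clusters are designed to protect against a misspecified dependence structure, and we claim no such protection for multipliers attached to events. We have also kept $\theta_0$ fixed and positive, and families without a finite mean, such as the positive stable one, are not covered. Finally, parts of the literature on bounded clusters allow time-dependent covariates, recurrent events or dependent censoring times within a cluster. Those features are not treated here.

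## Appendix A: Proofs

After a transformation of time we may assume $A_0(t)=t$. We use the following generic quantities, which may change from line to line.

- $c,C$ are positive constants.
- $Q_i\ge1$ is a random variable attached to cluster $i$, with $\sup_{m,i}\mathbb EQ_i^r<\infty$ for every $r$.
- $\Gamma\ge1$ is an $O_P(1)$ variable that does not depend on $i$, $t$ or $u$. Bounds involving $\Gamma$ hold on events whose probability tends to one.

By Markov's inequality, $\sum_ip_iQ_i\le\Gamma$, and $\max_iQ_i=o_P(m^\epsilon)$ for each $\epsilon>0$.

For a direction $u$ put $a_i=x^\top\bar X_i$, $e_{ij}=x^\top(X_{ij}-\bar X_i)$ and $\|u\|_\infty=\sup|f_{ij}(t)|+|k|$. Let
$$s_i^2=x^\top V_ix+n_i\|v\|_{BV}^2+k^2,\qquad q_i^2=x^\top V_ix+n_i\!\int v^2+k^2.$$
These sum to $\|u\|^2$ and $\|u\|_2^2$, respectively. By Assumption 2.2(ii),
$$s_i^2\le p_i\|u\|^2,\qquad q_i^2\le p_i\|u\|_2^2,\qquad p_i\le Cn_i/m,\qquad\|u\|_\infty\le C\|u\|/\sqrt m.\tag{3}$$
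A function $h$ of time alone is identified with the direction for which $x_0+v=h$ and all other components vanish.

Divide $[0,\tau]$ into cells of length $\delta$, and let $\Pi$ replace $v$ by its cell averages. Then $\Pi$ contracts both norms, and $\|u-\Pi u\|_2\le\sqrt\delta\|u\|$. Its range has a dimension not depending on $m$, and there $\|u\|\le C_\delta\|u\|_2$. A quantity is *negligible* if it tends to zero in probability when first $m\to\infty$ and then $\delta\to0$.

For a right-continuous function $\Phi$ of finite variation with $\Phi(0)=0$, integration by parts gives
$$\Big|\int\varphi\,d\Phi\Big|\le C\|\varphi\|_{BV}\sup|\Phi|,\qquad\Big|\int(v-\Pi v)\,d\Phi\Big|\le C\|v\|_{BV}\,\mathrm{osc}_\delta\Phi,\tag{4}$$
where $\mathrm{osc}_\delta\Phi=\sup_{|s-t|\le\delta}|\Phi(s)-\Phi(t)|$.

### A.1 Auxiliary results

Put $y=\log(1+H)$ and
$$\rho_D(y,\theta)=K(D,H,\theta)+Dy,\qquad r_D=\rho_{D+1}-\rho_D,\qquad\eta(D,H,\theta)=D-Hw.$$
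Since $\partial_HK=-w$,
$$(1+H)w=e^{r_D}=D-\partial_y\rho_D.\tag{5}$$
The point of this parametrization is that the derivatives of $\rho_D$ do not grow with the cluster size.

**Lemma A.1.** *The following hold uniformly in $\theta\in\Theta$.*

*(a) $w$ decreases and $Hw$ increases in $H$. Moreover $w\le C(1+D/H)$ and $w\le C_D$.*

*(b) There is $L_0$ such that $\eta\ge1/2$ if $D\ge1$ and $H\le D/L_0$, and $\eta\le-c$ if $H\ge L_0(D\vee1)$.*

*(c) Let $D$ be $N_i(t)$ or $N_i(t-)$, and let $L\ge1$. Call $H'\ge0$ $L$-close if $1+H'\le L(1+H_i(t))$ and, when $D\ge1$, also $H'\ge H_i(t)/L$. At such points $(D,H',\theta)$, the function $w$ and the derivatives of $\rho_D$ of orders one to three are bounded by $L^CQ_i$. The derivatives of $r_D$ of orders one and two are bounded by $L^CQ_i/(1+D)$. Here $Q_i$ does not depend on $t$ or $L$.*

*(d) For all $t$,*
$$N_i(t)\le Q_i(1+n_it),\qquad1+n_it\le Q_i(1+H_i(t)),\qquad\mathrm{Var}(W_i\mid\mathrm{data})\le Q_i/n_i.$$
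*The variables $n_i/(1+D_i)$ and $n_i/(1+Y_i(\tau))$ are uniformly tight.*

*Proof.* The posterior density of $b=\log W$ is proportional to $\exp(Db-He^b-\psi)$. By monotone likelihood ratios, $b$ increases stochastically in $D$ and decreases in $H$. By convexity of $\psi$, the variable $b+\log H$ increases stochastically in $H$. This proves the monotonicity in (a). Comparison with $H=0$ bounds the posterior mean of $e^{rb}$ by a constant $C_{D,r}$.

The likelihood $\exp(Db-He^b)$ decreases above $b^+=\log(1+D/H)$. So the posterior excess over $b^+$ is stochastically smaller than the prior excess over $b^+$. By log-concavity, the latter is smaller than the prior excess over $0$. Below $b^-=-\log(1+H/(D\vee1))$, the likelihood is increasing if $D\ge1$, and lies in $[e^{-1},1]$ if $D=0$. The same comparison applies there. This completes (a) and gives
$$\mathbb E(\omega(b)^r\mid D,H)\le C_r\big[\min\{C_{D,r},(1+D/H)^r\}+\omega(b^-)^r\big].\tag{6}$$

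(b) Integration by parts shows that $\eta$ is the posterior mean of the increasing function $\psi'=\partial_b\psi$. So $\eta$ increases in $D$ and decreases in $H$. It suffices to treat $D\ge1$ with $H=D/L_0$ or $H=L_0D$.

In the first case the posterior is stochastically larger than the law with density proportional to $\exp(b-e^b/L_0-\psi)1\{b\le\log L_0\}$. As $L_0\to\infty$, the mean of $\psi'$ under this law tends uniformly to $\int\psi'e^{b-\psi}=1$.

In the second case the posterior is smaller than the law with density proportional to $\exp(b-L_0e^b-\psi)1\{b\ge-\log L_0\}$. By compactness of $\Theta$, choose $B$ with $\psi'(-B,\theta)\le-2c$ for all $\theta$. The unnormalized mass of $[-B-2,-B-1]$ is at least $c'\exp(-L_0e^{-B-1})$. The unnormalized integral of $1+|\psi'|$ over $b>-B$ is at most $C\exp(-L_0e^{-B})$. Hence the mean of $\psi'$ is at most $-c$ for large $L_0$.

(c) A change of variable gives
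$$\rho_D(y,\theta)=\log\int\exp\{Ds-e^s+e^{s-y}-\psi(s-y,\theta)\}\,ds.$$
Its derivatives up to order three are therefore bounded by a constant times a posterior moment of $\omega(b)$.

By the time change theorem, $N_i(t)=\mathsf N_i(W_iH_i(t))$, where $\mathsf N_i$ is a unit Poisson process independent of $W_i$. Let $\sigma_D$ be its $D$-th jump time. Along the path,
$$\frac{H}{D\vee1}\le W_i^{-1}\sup_s\frac{s}{\mathsf N_i(s)\vee1}\le \frac{Q_i}{W_i},\qquad \frac DH\le W_i\frac D{\sigma_D}.$$
The first bound gives $\omega(b^-)\le Q_i\,\omega(\log W_i)$. Next, $D/\sigma_D$ is a reversed submartingale. So $\sup_{D\ge D_0}D/\sigma_D$ has any prescribed moment once $D_0$ is large, while for $D<D_0$ we may use $C_{D,r}$. The supremum of (6) along the path is thus a variable $Q_i$. Passing to an $L$-close $H'$ costs a factor $CL^r$, and passing to $D+1$ costs a constant. This proves the bounds for $w$, $\rho_D$ and $\rho_{D+1}$.

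For $r_D$, differentiate $r_D=\log(D-\partial_y\rho_D)$ if $D$ exceeds twice the bound just obtained. Otherwise use $r_D=\rho_{D+1}-\rho_D$.

(d) The first bound follows from the time change. Given $W_i$, the variable $Y_i(t)$ dominates a binomial variable with parameters $n_i$ and $\kappa^{-1}e^{-CW_it}$. At $t=\tau$ this gives tightness of $n_i/(1+Y_i(\tau))$. At $t=\tau/(1+W_i)$, together with $H_i\ge ctY_i(t)$, it gives $n_i/(1+H_i)\le Q_i$. Concavity of $H_i(\cdot)$ then yields the second bound. Tightness of $n_i/(1+D_i)$ follows from $H_i/(D_i\vee1)\le Q_i/W_i$. Finally, the posterior variance equals
$$\partial_H^2K=\frac{w}{1+H}+\frac{\partial_y^2\rho_D}{(1+H)^2}.\qquad∎$$

We next compute the score and the information. Put
$$\bar f_i=\frac{H_i[f]}{1+H_i},\qquad\langle f,f'\rangle_i=H_i[(f-\bar f_i)f'].$$
Then $\langle f,f\rangle_i=\min_a\{a^2+H_i[(f-a)^2]\}$, and the minimum is attained at $\bar f_i$. Also $\bar f_i-a_i=(H_i[e+v]-a_i)/(1+H_i)$. By Lemma A.1(d),
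$$\bar f_i^{\,2}\le\langle f,f\rangle_i\le Cq_i^2,\qquad|\bar f_i-a_i|\le \frac{Q_iq_i}{\sqrt{n_i}},\qquad\sum_j\|f_{ij}-\bar f_i\|_{BV}^2\le Q_is_i^2.\tag{7}$$
Let $M_i^W[f]=N_i[f]-W_iH_i[f]$, and evaluate $\rho=\rho_{D_i}$ at $(y_i,\theta_0)$, where $y_i=\log(1+H_i)$. Differentiation and (5) give
$$\begin{aligned}U_i(u)&=N_i[f]-w_iH_i[f]+k\partial_\theta\rho\\&=M_i^W[f-\bar f_i]+(W_i+\partial_y\rho)\bar f_i+k\partial_\theta\rho,\end{aligned}\tag{8}$$
$$J_i(u,u')=w_i\langle f,f'\rangle_i-(\bar f_i,k)\,\nabla^2\rho\,(\bar f'_i,k')^\top.\tag{9}$$
For a function $h$ of time, $J(u,h)=\int\varphi_uh\,dt$, where $\varphi_u=Rv+\chi_u$ and
$$\chi_u(t)=\sum_{i,j}Y_{ij}(t)e^{\beta_0^\top Z_{ij}}\Big\{w_i(x^\top X_{ij}-\bar f_i)-\frac{\bar f_i\,\partial_y^2\rho+k\,\partial_y\partial_\theta\rho}{1+H_i}\Big\}.\tag{10}$$
By (7), cluster $i$ contributes at most $Q_i\sqrt{n_i}\,q_i$ to $\|\chi_u\|_{BV}$. Hence $\|\chi_u\|_{BV}\le\Gamma\sqrt n\|u\|_2$.

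From now on a tilde means that $A_0$ is replaced by $\tilde A$ in $H_i[\cdot]$. Put $\Delta=\tilde A-A_0$ and $U^0(t)=N(t)-\int_0^tR$.

**Lemma A.2.**

*(a) For fixed $t_0\in(0,\tau)$, $\sum_i\min\{N_i(t_0),Y_i(\tau)\}\ge n/\Gamma$. If $\max_iH_i'/n_i=O_P(1)$, then $\inf_\theta\sum_iw(D_i,H_i',\theta)Y_i(\tau)\ge n/\Gamma$. In particular $n/\Gamma\le R\le\Gamma n$.*

*(b) We have $\sup|U^0|\le\Gamma\sqrt n$, $\sup|\Delta|\le\Gamma/\sqrt n$ and $|\Delta(t)|\le\Gamma(1+nt)^{3/4}/n$. The quantities $n^{-1/2}\mathrm{osc}_\delta U^0$, $\sqrt n\,\mathrm{osc}_\delta\Delta$ and $n^{-1}\mathrm{osc}_\delta N$ are negligible.*

*(c) For all $i$ and $t$, the ratio $(1+\tilde H_i(t))/(1+H_i(t))$ lies in $[1/\Gamma,\Gamma]$, and $\tilde H_i(t)$ is $\Gamma Q_i$-close. The same holds for left limits.*

*(d) For nonrandom $u$, $\mathbb EU_i(u)^4\le Cs_i^4$. For every set $\mathcal A$ of clusters,*
$$\mathbb E\sup\Big\{\Big(\sum_{i\in\mathcal A}U_i(u)\Big)^2:\ \sum_{i\in\mathcal A}s_i^2\le1\Big\}\le C.$$
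*Moreover $\sup_{\|u\|\le1}|U(u-\Pi u)|$ is negligible.*

*Proof.* (a) Form $\lfloor n_i/2\rfloor$ disjoint pairs in each cluster. By Assumption 2.2(iii) there are at least $cn$ pairs. Count those whose first member has an event by $t_0$ and whose second member is at risk at $\tau$. For large $L$, by Markov's inequality, with high probability half of all pairs have $W_i\in[1/L,L]$. Given the frailties, these pairs are counted independently, each with probability at least $c_L$. Chebyshev's inequality gives the first claim.

If $H_i'\le Ln_i$ with $L\ge L_0$, Lemma A.1(a) and (b) give $w\ge(D_i+c)/(Ln_i)$. By Lemma A.1(d), the clusters with $(1+D_i)/n_i<\epsilon$ contain an arbitrarily small expected fraction of all individuals when $\epsilon$ is small. Since $\sum_iY_i(\tau)\ge n/\Gamma$, the second claim follows. The function $R$ decreases, and $R(0)\le C\sum_in_iw_i$.

(b) Write $U^0=M^W+\int_0^\cdot\xi$, where
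$$M^W(t)=\sum_i\{N_i(t)-W_iH_i(t)\},\qquad\xi(t)=\sum_{i,j}(W_i-w_i)Y_{ij}(t)e^{\beta_0^\top Z_{ij}}.$$
The cluster terms of $\xi(t)$ are independent and centred, so $\mathbb E\xi(t)^2\le Cn$ by Lemma A.1(d). Hence $|\int_s^t\xi|\le\Gamma\sqrt{n|t-s|}$.

Given the frailties, $M^W$ is a compensated counting process. Its compensator has Lipschitz constant $\Gamma n$, and $\mathbb EM^W(t)^2\le Cnt$. The time change theorem and Donsker's theorem show that $n^{-1/2}\mathrm{osc}_\delta M^W$ is negligible. Doob's inequality gives $\mathbb E\sup|U^0|^2\le Cn$. Applied at the times $2^l/n$, it also gives $|U^0(t)|\le\Gamma(1+nt)^{3/4}$. Now use $N=U^0+\int R$, $\Delta=\int dU^0/R$, $\|1/R\|_{BV}\le\Gamma/n$ and (4).

(c) By (a) and the last bound on $U^0$, the ratio $(1+N(t))/(1+nt)$ lies in $[1/\Gamma,\Gamma]$. So does $(\tilde A(t)+1/n)/(t+1/n)$. Summing over the $n_i\le n$ members proves the first claim. It also follows that $\tilde A(t)\ge t/\Gamma$ whenever $N(t)\ge1$.

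Suppose that $N_i(t)\ge1$. At least $1\vee\#\{j:C_{ij}=\tau\}\ge n_i/Q_i$ members are at risk at the first event of cluster $i$. They have the largest values of $T_{ij}\wedge C_{ij}\wedge t$, and the last bound on $\tilde A$ applies to each of them. Thus $\tilde H_i(t)\ge H_i(t)/(\Gamma Q_i)$.

(d) In (8), write $M_i^W[f-\bar f_i]=M_i^W[e+v]+(a_i-\bar f_i)M_i^W[1]$. Given $W_i$, both martingale terms are sums of bounded, independent, centred variables. Hoeffding's inequality and (7) give the fourth moment bound.

For the supremum, treat the finite-dimensional part $(x,0,k)$ by an orthonormal basis and independence of the clusters. For the remaining part use $U(0,v,0)=\int v\,dU^0$ and (4). The bound on $\mathbb E\sup|U^0|^2$ holds for any set of clusters, with $n$ replaced by their total size. The last claim follows from (4) and (b). ∎

Let $J^z$ and $\tilde J^z$ be minus the second derivatives of $\Lambda$ and $\tilde\Lambda$ at a direction $z$. Only directions $z$ that keep $\theta$ in $\Theta$ are considered.

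**Lemma A.3.** *Fix $M$. Uniformly in $\|z\|_\infty\le M$ and in $u,u'$:*

*(a) $|J_i^z(u,u')|\le Q_iq_i(u)q_i(u')$ and $|\tilde J_i^z(u,u')|\le\Gamma Q_is_i(u)s_i(u')$;*

*(b) $|(\tilde J^z-\tilde J)(u,u')|\le\Gamma\|z\|_\infty\|u\|\|u'\|$;*

*(c) $|(\tilde J^z-J^z)(u,u')|\le\Gamma n^{-1/2}\|u\|\|u'\|$ if $\|z\|\le M\sqrt m$;*

*(d) $|\tilde U_i(u)-U_i(u)|\le\Gamma Q_i\sqrt{n_i/n}\,s_i$, and $|\tilde U(u)-U(u)+\int\varphi_u\,d\Delta|\le\Gamma n^{-1/2}\|u\|$.*

*Proof.* Formula (9) remains valid at $z$, with $\theta_0$ shifted and $H_i[\cdot]$ multiplied by the hazard ratio belonging to $z$. All exposures that occur, and all values between them, are $\Gamma Q_i$-close. Without tildes they are $C$-close. Part (a) thus follows from Lemma A.1(c) and the minimum formula for $\langle f,f\rangle_i$.

If $H_i[\cdot]$ is replaced by another measure $H_i^\bullet[\cdot]$, then
$$\begin{aligned}\bar f_i^\bullet-\bar f_i&=\frac{(H_i^\bullet-H_i)[f-\bar f_i]}{1+H_i^\bullet},\\ \langle f,f\rangle_i^\bullet-\langle f,f\rangle_i&=(H_i^\bullet-H_i)[(f-\bar f_i)^2]-(1+H_i^\bullet)(\bar f_i^\bullet-\bar f_i)^2.\end{aligned}\tag{11}$$

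In (b), the two measures have density ratio $1+O(\|z\|_\infty)$. By (11) and the Cauchy–Schwarz inequality, $\bar f_i$ changes by at most $\Gamma\|z\|_\infty s_i$, and $\langle f,f\rangle_i$ by at most $\Gamma\|z\|_\infty s_i^2$. By (5) and Lemma A.1(c), $w$ and $\nabla^2\rho$ change by at most $\Gamma Q_i\|z\|_\infty$. Sum using (3), and polarize.

For (c), note that the hazard ratios have bounded $BV$ norm. By (4),
$$|(\tilde H_i-H_i)[\varphi]|\le\Gamma n^{-1/2}\sum_j\|\varphi_{ij}\|_{BV}.$$
Hence $y_i$, $w_i$ and $\nabla^2\rho$ change by at most $\Gamma Q_in^{-1/2}$. By (7) and (11), $\bar f_i$ changes by at most $\Gamma Q_is_i/\sqrt{nn_i}$, and $\langle f,f\rangle_i$ by at most $\Gamma Q_is_i^2/\sqrt n$. Sum as before.

For (d), equations (5), (8) and (11) give
$$\tilde U_i(u)-U_i(u)=-\tilde w_i(\tilde H_i-H_i)[f-\bar f_i]+\bar f_i(\partial_y\tilde\rho-\partial_y\rho)+k(\partial_\theta\tilde\rho-\partial_\theta\rho).$$
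This yields the first bound. Now replace $\tilde w_i$ by $w_i$ and linearize the last two terms in $(\tilde H_i-H_i)/(1+H_i)$. The error is at most $\Gamma Q_i\sqrt{n_i}\,s_i/n$, and the linear terms sum to $-\int\varphi_u\,d\Delta$. ∎

The last auxiliary result recovers $\theta$ from the association within a pair near time zero, in the spirit of Oakes (1989). For a fixed cluster, the likelihood ratio and its derivatives are locally bounded. So $\mathbb EU_i(u)^2=\mathbb EJ_i(u,u)$, and the derivative of the probability of an event $E$ in direction $u$ is $\mathbb E(1_EU_i(u))$.

**Lemma A.4.** *Let $u$ be nonrandom and let $\nu_i=\max_j\sup_t|\int_0^tf_{ij}|$. Then $\nu_i^2\le C(\mathbb EU_i(u)^2+k^2)$. If $n_i\ge2$, then $k^2\le C\,\mathbb EU_i(u)^2$. If also $\|u\|_\infty\le M$, $|k|\ge\epsilon$ and $\theta_0+k\in\Theta$, then $\mathbb Ee^{\Lambda_i(u)/2}\le1-c_{M,\epsilon}$.*

*Proof.* Fix $t$, and put $h_j=e^{\beta_0^\top Z_{ij}}\int_0^te^{f_{ij}}$ and $\gamma_j=\mathbb P(C_{ij}\ge t)\ge1/\kappa$. The probabilities that member $j$, or both of the members 1 and 2, are at risk at $t$ are
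$$\pi_j=\gamma_je^{K(0,h_j,\theta)},\qquad\pi_{12}=\gamma_1\gamma_2e^{K(0,h_1+h_2,\theta)}.$$
They are bounded away from zero. Their logarithmic derivatives at the true parameter are therefore at most $C(\mathbb EU_i(u)^2)^{1/2}$ in absolute value. Dividing by $w(0,h_j,\theta_0)\ge c$, we obtain the same bound for
$$k\Phi(h_j)-e^{\beta_0^\top Z_{ij}}\!\int_0^tf_{ij},\qquad\text{where }\Phi(h)=\frac{\partial_\theta K(0,h,\theta_0)}{w(0,h,\theta_0)}.$$
This proves the first claim.

Subtracting these expressions for $j=1,2$ from the one for $\pi_{12}$ leaves $k\{\Phi(h_1+h_2)-\Phi(h_1)-\Phi(h_2)\}$. Assumption 2.1 gives $K(0,h,\theta)=-h+\theta h^2/2+O(h^3)$ and $\Phi(h)=h^2/2+O(h^3)$. The braces thus equal $h_1h_2+O(t^3)$. Fixing a small $t$ proves the second claim.

The same expansion gives, uniformly for $\|u\|_\infty\le M$,
$$\frac{\log\{\pi_{12}/(\pi_1\pi_2)\}}{\log(\pi_1/\gamma_1)\log(\pi_2/\gamma_2)}=\theta+O_M(t).$$
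Fix $t$ so that the error is below $\epsilon/4$. The left side is then a Lipschitz function of the three probabilities on their range. So one of them differs from its true value by at least a constant. The total variation distance between the two cluster laws is therefore bounded below, and their Hellinger affinity is bounded away from one. ∎

### A.2 Proofs of Section 2

**Proof of Lemma 2.3.** Write $I=\sum_iI_i$ and $\mu_i[\cdot]=\mathbb E(H_i[\cdot]\mid W_i)$. For an influential cluster,
$$I_i(u,u)=W_i\,\mu_i[(f-\mathring f_i)^2]=W_i\min_a\mu_i[(f-a)^2].$$
For the others, $I_i=\mathbb EJ_i$. In both cases $I_i(u,u)\le Q_iq_i^2$, which gives the upper bound in (i).

*Lower bound.* Suppose first that $i$ is not influential. We have
$$(1+H_i)\langle f,f\rangle_i=H_i[f^2]+\frac12\sum_{j,l}\iint\{f_{ij}(s)-f_{il}(t)\}^2Y_{ij}(s)Y_{il}(t)e^{\beta_0^\top(Z_{ij}+Z_{il})}\,ds\,dt.$$
Also $1+H_i\le Cn_i$ and $\mathbb E(W_iY_{ij}(s)Y_{il}(t))\ge c$. As $\int v=0$, it follows that $\mathbb E\,w_i\langle f,f\rangle_i\ge c(q_i^2-k^2)$. Since $|\bar f_i|\le Q_i\nu_i$, formula (9) gives
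$$I_i(u,u)\ge cq_i^2-C(\nu_i^2+k^2).$$
By Lemma A.4, therefore, $q_i^2\le C(I_i(u,u)+k^2)$. The same lemma and Assumption 2.2(iii) give $mk^2\le CI(u,u)$ for large $m$.

For an influential cluster, $\mu_i$ has density at least $ce^{-CW_i}$. Thus $I_i(u,u)\ge cW_ie^{-CW_i}(q_i^2-a_i^2-k^2)$. The terms $a_i^2+k^2$ of these clusters sum to at most $Cm^{-3/4}\|u\|_2^2$. Altogether, for every $L$,
$$\|u\|_2^2\le C_LI(u,u)+\Big(Cm^{-3/4}+\sum_ip_i1\{W_i\notin[1/L,L]\}\Big)\|u\|_2^2.$$
For large $L$ and $m$, the parenthesis is below $1/2$ with probability arbitrarily close to one. This proves (i).

*The directions $u_F$.* Each $F\in\mathcal F$ satisfies $|F(u)|\le C\|u\|_2$. On functions of time it has the form $F(h)=\int\phi_Fh$ with $\|\phi_F\|_{BV}\le C\sqrt n$. By (i) and the Riesz theorem, $u_F$ exists in the $\|\cdot\|_2$-completion, with $\|u_F\|_2\le\Gamma$.

Next, $I(u,h)=\int(\bar Rv+\chi_u^\circ)h$, where
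$$\bar R(t)=\mathbb E\Big(\sum_{i,j}W_iY_{ij}(t)e^{\beta_0^\top Z_{ij}}\Bigm|\mathcal W_m\Big)$$
decreases and lies in $[n/\Gamma,\Gamma n]$. A noninfluential cluster contributes to $\chi^\circ_u$ the expectation of its term in (10). An influential one contributes
$$W_i\sum_j\mathbb E(Y_{ij}(t)\mid W_i)\,e^{\beta_0^\top Z_{ij}}(x^\top X_{ij}-\mathring f_i).$$
Here $|\mathring f_i-a_i|\le Q_iq_i/\sqrt{n_i}$, because $\mu_i[1]\ge cn_i/(1+W_i)$. Hence $\|\chi_u^\circ\|_{BV}\le\Gamma\sqrt n\|u\|_2$. The version $v_F=(\phi_F-\chi^\circ_{u_F})/\bar R$ therefore satisfies $\sqrt n\|v_F\|_{BV}\le\Gamma$. This proves (ii).

*Approximation of $U$ and $J$.* Let $u$ be nonrandom with $\|u\|\le1$. The noninfluential clusters contribute at most $C\sum p_i^2\le Cm^{-1/4}$ to the variance of $J(u,u)$.

Let $i$ be influential, so that $n_i\ge cm^{3/4}$ by (3). Given $W_i$, the variable $H_i[f-\mathring f_i]$ has mean zero and is a sum of $n_i$ independent terms bounded by $Cm^{-1/2}$. Hence $|\bar f_i-\mathring f_i|\le Q_i/\sqrt{mn_i}$. Since $|M_i^W[1]|\le Q_i\sqrt{n_i}$, formula (8) gives $|U_i(u)-U_i^\circ(u)|\le Q_im^{-1/2}$. Moreover,
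$$\langle f,f\rangle_i=H_i[(f-\mathring f_i)^2]+\mathring f_i^{\,2}-(1+H_i)(\bar f_i-\mathring f_i)^2.$$
The last two terms, and the last term of (9), are at most $Q_i/m$. The first term has conditional variance at most $(C/m)\,\mu_i[(f-\mathring f_i)^2]\le C/m$. As $\mathbb E(w_i-W_i)^2\le C/n_i$, we obtain $\mathbb E|J_i(u,u)-I_i(u,u)|\le Cm^{-3/8}$.

Summing over the $O(m^{1/4})$ influential clusters gives $U(u)-U^\circ(u)=o_P(1)$ and $J(u,u)-I(u,u)=o_P(1)$. By polarization, $J-I$ tends to zero uniformly on the unit ball of the range of $\Pi$. Both forms are bounded by $\Gamma\|u\|_2\|u'\|_2$, and $\|u-\Pi u\|_2\le\sqrt\delta\|u\|$. The uniform statement follows. ∎

Lemmas 2.3, A.2(d) and A.3 together give, uniformly in $u,u'$,
$$|\tilde U(u)|\le\Gamma\|u\|,\qquad|\tilde J(u,u')-I(u,u')|\le o_P(1)\|u\|\|u'\|.\tag{12}$$

**Proof of Lemma 2.4.** A jump of $A$ at an event of cluster $i$ is at most $C$ times the exposure $H$ of that cluster. So its likelihood factor is at most $C^{D_i}\mathbb E_\theta\{(WH)^{D_i}e^{-WH}\}$. This is bounded, and it tends to zero as $H\to\infty$, uniformly in $\theta$. When the jumps are bounded, the likelihood tends to zero as any jump does. Hence a maximizer exists.

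Put $\hat\eta_i=\eta(D_i,\hat H_i,\hat\theta)$. From $d\hat A=dN/\hat R$ we obtain
$$N(\tau)-N(s)=\sum_i\hat w_i\{\hat H_i-\hat H_i(s)\},\qquad\sum_i\hat\eta_i=0.\tag{13}$$

*Step 1: $\hat A(\tau)\ge c$ with probability tending to one.* For small $\epsilon$, let $\zeta_i=\frac12\wedge\inf_\theta\eta(D_i,\epsilon n_i,\theta)$. There are three cases.

- If $D_i\ge1\vee L_0\epsilon n_i$, then $\zeta_i=1/2$.
- If $D_i=0$ and $n_i\le\epsilon^{-1/2}$, then $\zeta_i\ge-\epsilon^{1/2}$.
- Otherwise $n_i/(1+D_i)\ge c\epsilon^{-1/2}$, which has uniformly small probability by Lemma A.1(d).

In all cases $\zeta_i\ge\frac12\wedge\inf_\theta\eta(D_i,Cn_i,\theta)\ge-Q_i$, because $Cn_i$ is $Q_i$-close and $\eta=w+\partial_y\rho$. Since $\mathbb P(D_i\ge1)\ge c$, we can fix $\epsilon$ so that $\mathbb E\zeta_i\ge c'>0$ for all $i$. Then $\sum_i\zeta_i>0$ with probability tending to one. By (13), this excludes that $\hat H_i\le\epsilon n_i$ for all $i$.

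*Step 2: $\hat R(0)\le\Gamma n$.* Put $\Xi=\hat R(0)/n$. Then $\hat A\ge\tilde A/(\Gamma\Xi)$. Lemmas A.1(a), A.1(c) and A.2(c) give $\hat w_i\le\Gamma(1+\Xi)Q_i$.

If $n_i/(1+Y_i(\tau))\le L$, then either $n_i\le2L$ or, by Step 1, $\hat H_i\ge cn_i/L$. In both cases $\hat w_i\le C_L$ by Lemma A.1(a). Hence
$$\Xi\le C_L+\Gamma(1+\Xi)\sum_i\frac{n_i}nQ_i\,1\Big\{\frac{n_i}{1+Y_i(\tau)}>L\Big\}.$$
The expectation of the sum tends to zero as $L\to\infty$, uniformly in $m$. Thus $\Xi=O_P(1)$. Consequently $\hat H_i\ge\tilde H_i/\Gamma$ and $\hat\eta_i\le\Gamma Q_i$.

*Step 3: $\hat A(\tau)\le\Gamma$.* We first compare $\hat A(\tau)$ with $\hat A(t_0)$ for a fixed $t_0>0$. Let $t_0\le s<s'\le\tau$ with $s'-s\le\delta$, and put
$$\lambda=\frac{1+\hat A(s)}{\hat A(s')},\qquad\mathcal A=\{i:Y_i(s')\ge n_i/L\}.$$
For $i\in\mathcal A$ we have $\hat H_i\ge cn_i/(L\lambda)$ and $\hat H_i(s)\le CL\lambda\hat H_i$. If $L\lambda$ is small, Lemma A.1(b) gives $\hat w_i\hat H_i\ge D_i$. By (13),
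$$N(\tau)-N(s)\ge(1-CL\lambda)\sum_{i\in\mathcal A}D_i.$$
The clusters outside $\mathcal A$ have at most $n/L$ events after $s'$. Therefore
$$\sum_{i\in\mathcal A}N_i(s)\le\mathrm{osc}_\delta N+n/L+CL\lambda n.$$
The left side is at least $n/\Gamma-n/L$ by Lemma A.2(a). Take $L$ large and $\delta$ small. Then $\lambda$ is bounded below, uniformly in $s$, with probability arbitrarily close to one. Finitely many such steps give $\hat A(\tau)\le\Gamma(1+\hat A(t_0))$.

It remains to bound $\hat A(t_0)$ for a suitable $t_0$. For large $L$, at least $cm$ clusters have $Y_i(t_0)\ge Y_i(\tau)\ge n_i/L$ with probability tending to one, where $c$ does not depend on $L$ or $t_0$. If $\hat A(t_0)\ge CLL_0$, all clusters with $Y_i(t_0)\ge n_i/L$ have $\hat\eta_i\le-c$. Clusters without events have $\hat\eta_i\le0$. So (13) implies
$$c^2m\le\Gamma\sum_iQ_i\,1\{D_i\ge1,\ Y_i(t_0)<n_i/L\},$$
with $\Gamma$ from Step 2. For $n_i>L$, the event in the indicator has uniformly small probability when $L$ is large, by Lemma A.1(d). For $n_i\le L$, it requires an event before $t_0$, and so has probability at most $CLt_0$. Choosing $L$ large and then $t_0$ small makes the last display arbitrarily improbable. This completes Step 3.

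Lemma A.2(a) now gives $\hat R(\tau)\ge n/\Gamma$. Thus $\log(R/\hat R)$, $\hat x$ and $\hat v$ are bounded by $\Gamma$.

*Step 4: the stronger norm is controlled by the weaker one.* In this step $a_i,e_{ij},q_i,s_i$ refer to $\hat u$. By definition,
$$e^{-\hat v}-1=R^{-1}\sum_{i,j}Y_{ij}e^{\beta_0^\top Z_{ij}}\big(\hat w_ie^{\hat x^\top X_{ij}}-w_i\big).$$
Therefore $\|\hat v\|_{BV}\le(\Gamma/n)\sum_{i,j}|\hat w_ie^{\hat x^\top X_{ij}}-w_i|$. By (5) and Lemma A.1,
$$|\hat w_ie^{\hat x^\top X_{ij}}-w_i|\le\Gamma Q_i\Big\{|a_i+e_{ij}-(\hat y_i-y_i)|+\frac{|\hat y_i-y_i|+|\hat k|}{n_i}\Big\}.$$
We know that $|\tilde y_i-y_i|\le\Gamma Q_in^{-1/2}$. By (4), $\int|\hat v|\,d\tilde A\le\int|\hat v|+\Gamma n^{-1/2}\|\hat v\|_{BV}$. Hence
$$|\hat y_i-\tilde y_i-a_i|\le\Gamma\,\frac{|a_i|+\tilde H_i[|e+\hat v|]}{1+\tilde H_i}\le\Gamma Q_i\,\frac{q_i+n^{-1/2}s_i}{\sqrt{n_i}}.$$
Summation and the Cauchy–Schwarz inequality give $\sqrt n\|\hat v\|_{BV}\le\Gamma(1+\|\hat u\|_2+n^{-1/2}\|\hat u\|)$. It follows that
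$$\|\hat u\|\le\Gamma(1+\|\hat u\|_2).\tag{14}$$

*Step 5: reduction to the frailty variance.* Let $u_1=(\hat x,\hat v,0)$. We have $\tilde\Lambda(\hat u)\ge0$, and $\partial_\theta\rho$ is bounded by $\Gamma Q_i$. So $\tilde\Lambda(u_1)\ge-\Gamma m|\hat k|$.

The function $(b,s)\mapsto e^b\tilde H_i[e^{sf}]+\psi(b,\theta_0)$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $s\mapsto\tilde\Lambda(su_1)$ is concave. For $0<s\le1$, Taylor's formula, (12) and Lemmas 2.3(i) and A.3(b) now give
$$-s\Gamma m|\hat k|\le\tilde\Lambda(su_1)\le s\Gamma\|u_1\|-\frac{s^2}2\Big\{\Gamma^{-1}\|u_1\|_2^2-(\Gamma s+o_P(1))\|u_1\|^2\Big\}.$$
By (14), $\|u_1\|^2\le\Gamma(1+m\hat k^2+\|u_1\|_2^2)$. Using a common $\Gamma$ in these bounds and choosing $s=1/(4\Gamma^3)$, we obtain
$$\|\hat u\|^2\le\Gamma(1+m|\hat k|).\tag{15}$$
In particular $\|\hat u\|=O_P(\sqrt m)$.

*Step 6: consistency.* Fix $M$ and $\epsilon$, and let
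$$\mathcal K=\{u:\ \|u\|\le M\sqrt m,\ |k|\ge\epsilon,\ \theta_0+k\in\Theta\}.$$
Taylor's formula with Lemmas A.2(d) and A.3 gives, on $\mathcal K$,
$$\sup|\tilde\Lambda-\Lambda|=o_P(m),\qquad|\Lambda(u)-\Lambda(u')|\le\Gamma\sqrt m\,(1+\|u-u'\|_2).$$
For each nonrandom $u\in\mathcal K$, Lemma A.4 gives $\mathbb Ee^{\Lambda(u)/2}\le(1-c)^{m/\kappa}$. Hence $\mathbb P(\Lambda(u)>-c'm)\to0$ uniformly in $u$, for some $c'>0$.

By means of $\Pi$, the set $\mathcal K$ is covered by a bounded number of $\|\cdot\|_2$-balls whose radius is any given multiple of $\sqrt m$. Therefore $\sup_{\mathcal K}\tilde\Lambda<0$ with probability tending to one. It follows that $\hat k=o_P(1)$. By (15) and (3), $\|\hat u\|_\infty=o_P(1)$.

*Step 7: the rate.* With probability tending to one the maximizer is interior, so the derivative of $\tilde\Lambda$ vanishes at $\hat u$. Lemma A.3(b) and (12) yield, uniformly in $u$,
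$$\tilde U(u)=\int_0^1\tilde J^{s\hat u}(u,\hat u)\,ds=I(u,\hat u)+o_P(1)\|u\|\|\hat u\|.\tag{16}$$
Taking $u=\hat u$ gives $\|\hat u\|_2^2\le\Gamma\|\hat u\|+o_P(1)\|\hat u\|^2$. Together with (14), this proves $\|\hat u\|=O_P(1)$. ∎

**Proof of Theorem 2.5.** By Lemma 2.4 and (4), uniformly in $t$,
$$\hat A(t)=e^{\hat x_0}\Big\{t+\int_0^t\hat v+\Delta(t)+O_P(1/n)\Big\},\qquad\hat x_0=O_P(m^{-1/2}).\tag{17}$$
Let $h_\delta$ be the derivative of the piecewise linear interpolant of $\Delta$ on our grid. Then $\|h_\delta\|=O_P(1)$ for fixed $\delta$, and $\sqrt n\sup|\Delta-\int_0^\cdot h_\delta|$ is negligible. The first column of $V^{1/2}$ has length $\sqrt m$. So (17) shows that $\mathcal E_m(F)-F(\hat u)-F(h_\delta)$ is negligible, uniformly in $F$.

By (16), Lemma A.3(d), (4) and Lemma 2.3, the following equalities hold up to terms that are negligible uniformly in $F$:
$$\begin{aligned}F(\hat u)=I(u_F,\hat u)&=U(u_F)-\int\varphi_{u_F}\,d\Delta\\&=U(u_F)-J(u_F,h_\delta)=U(u_F)-F(h_\delta).\end{aligned}$$
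This proves (i).

The variance that $\mathcal N_m$ assigns to a linear combination $F$ of the functionals is $\sup_uF(u)^2/I(u,u)$. With $\|u\|_2^2$ in the denominator, this is the variance under the reference law in (iii), up to a constant factor on the bridge. So (iii) follows from Lemma 2.3(i).

For (ii), Lemma A.2(d) allows us to replace $U(u_F)$ by $U(\Pi u_F)$. Lemma 2.3, applied to a $\|\cdot\|_2$-orthonormal basis of the range of $\Pi$, then allows us to replace $U$ by $U^\circ$.

Given $\mathcal W_m$, the vector of values of $U^\circ$ on this basis is a sum of independent centred terms, with covariance $I$. There is one term for each noninfluential cluster and one for each member of an influential cluster. The fourth moments of the former sum to $O(m^{-1/4})$ by Lemma A.2(d). The latter are bounded by $C_\delta(1+W_i)m^{-1/2}$, whose maximum is $o_P(1)$. Lyapunov's theorem therefore applies conditionally, in probability. Since $\Pi u_F$ is $\mathcal W_m$-measurable with norm at most $\Gamma$, the conditional law of $(U^\circ(\Pi u_F))_F$ merges with that of $(\mathbb G(\Pi u_F))_F$. Here $\mathbb G$ is a centred Gaussian process with covariance $I$.

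Finally, $\mathbb G(u_F-\Pi u_F)$ has variance at most $\Gamma\delta$. Its increments in the time index have variance at most $\Gamma|t-s|$. By Dudley's entropy bound, its supremum is negligible. ∎

### A.3 Proofs of Section 3

**Proof of Lemma 3.2.** Let $\bar f_i(t)$ and $\langle f,f\rangle_{i,t}$ be formed from the restriction of $H_i[\cdot]$ to $[0,t)$. Write $r=r_{N_i(t-)}$. Since $\log w=r-y$, the first two derivatives of $\log\lambda_{ij}(t)$ in direction $u$ are
$$g_{ij}=f_{ij}(t)-\bar f_i(t)+(\bar f_i(t),k)\nabla r,\tag{18}$$
$$\dot g_{ij}=-(1-\partial_yr)\frac{\langle f,f\rangle_{i,t}}{1+H_i(t)}+(\bar f_i(t),k)\,\nabla^2r\,(\bar f_i(t),k)^\top.$$
Formula (18) with hats gives $\hat g_{ij}(u)$. The exposures $\hat H_i(t-)$ are $\Gamma Q_i$-close. Thus $|g_{ij}|\le Q_im^{-1/2}$ and $|\hat g_{ij}(u)|\le\Gamma Q_im^{-1/2}$, which proves the first claim.

By Lemma A.1(d) and integration by parts,
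$$\int_{(t,\tau]}(1+n_is)^{-\gamma}\,dN_i(s)\le Q_i(1+n_it)^{1-\gamma}\qquad\text{for fixed }\gamma>1.\tag{19}$$
Put $B_i(t)=m^{-1/2}(1+n_it)^{-1}+(p_i/n_i)^{1/2}$. Decomposing $f=a_i+e+v$ as for (7), we find
$$\|f_{ij}(\cdot)-\bar f_i(t)\|_{BV}\le|e_{ij}|+Q_iB_i(t),\qquad\int\Big\{B_i(t)+\frac{m^{-1/2}}{1+N_i(t-)}\Big\}^2dN_i(t)\le Q_ip_i.\tag{20}$$
Hence $\sum_j\int g_{ij}^2\,dN_{ij}\le Q_ip_i$ and $\sum_j\int g_{ij}^4\,dN_{ij}\le Q_ip_i/m$. The first term of $\dot g_{ij}$ is bounded both by $Q_i/m$ and by $Q_ip_i/(1+n_it)$. Therefore
$$\dot g_{ij}^2\le Q_i\big\{m^{-1/2}p_i(1+n_it)^{-3/2}+m^{-2}(1+N_i(t-))^{-2}\big\}.$$

Telescoping $K$ along the path $(N_i(t),H_i(t))$ writes the log-likelihood in its intensity form, $\sum\int\log\lambda_{ij}\,dN_{ij}-\sum\int\lambda_{ij}\,dt$. Differentiating twice gives
$$\sum_{i,j}\int g_{ij}^2\,dN_{ij}-J(u,u)=\sum_{i,j}\int(g_{ij}^2+\dot g_{ij})\,dM_{ij}.$$
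By the preceding bounds and (19), the expected optional variation of this martingale is $O(m^{-1/2})$. Lemma 2.3 thus gives
$$\sum_{i,j}\int g_{ij}^2\,dN_{ij}=I(u,u)+o_P(1).$$

It remains to show that the squared differences between $\hat g_{ij}(u)$ and $g_{ij}(T_{ij})$ sum to $o_P(1)$. There are $O_P(\sqrt m)$ events before time $\sqrt m/n$. They contribute at most $\Gamma m^{-1/2}\max_iQ_i=o_P(1)$.

For later $t$, Lemma A.2(b) and $\|\hat u\|_\infty\le\Gamma m^{-1/2}$ give
$$|(\hat H_i-H_i)[\varphi1_{[0,t)}]|\le\Gamma m^{-1/8}\,t\sum_j\|\varphi_{ij}\|_{BV}.$$
Also $n_it\le\Gamma Q_i(1+\hat H_i(t-))$. By (11) and (20), estimation changes $\bar f_i(t)$ by at most $\Gamma Q_im^{-1/8}B_i(t)$. It changes the arguments of $r$ by at most $\Gamma Q_im^{-1/8}$. So at an event time $t$,
$$|\hat g_{ij}(u)-g_{ij}(t)|\le\Gamma Q_im^{-1/8}\Big\{B_i(t)+\frac{m^{-1/2}}{1+N_i(t-)}\Big\}.$$
By (20), the squares sum to $O_P(m^{-1/4})$. ∎

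**Proof of Theorem 3.3.** *Inversion of $\hat J$.* Since $\hat J=\tilde J^{\hat u}$, the second bound in (12) also holds for $\hat J$.

Put $\bar v=\int v\,d\hat A/\hat A(\tau)$. Define $\hat F$ like $F$, but with $x_0$ replaced by $x_0+\bar v$ in the Euclidean coordinates, and with
$$\frac{\sqrt n}{\hat A(\tau)}\int_0^t(v-\bar v)\,d\hat A$$
for the shape. These functionals depend only on the tangent vector determined by $u$. By (17) and (4), $|\hat F(u)-F(u)|\le\Gamma n^{-1/2}\|u\|$. On functions of time,
$$\hat F(h)=\int\hat\phi_Fh\,d\hat A,\qquad\hat J(u,h)=\int(\hat Rv+\hat\chi_u)h\,d\hat A.$$
Here $\|\hat\phi_F\|_{BV}\le\Gamma\sqrt n$, and $\hat\chi_u$ is (10) with hats. Bounding $\int|v|\,d\hat A$ as in Step 4 gives
$$\|\hat\chi_u\|_{BV}\le\Gamma\sqrt n\,(\|u\|_2+n^{-1/2}\|u\|).$$

Suppose that a tangent vector solves $\hat J(u,\cdot)=\iota\hat F$, where $\iota\in\{0,1\}$. Then $\hat Rv+\hat\chi_u=\iota\hat\phi_F$ at all event times. As $\hat\chi_u$ involves $v$ only at those times, this equation extends $v$ to $[0,\tau]$. We then move the mean of $v$ into $x_0$, which leaves the equation unchanged. It follows that $\|u\|\le\Gamma(\iota+\|u\|_2)$. On the other hand,
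$$\Gamma^{-1}\|u\|_2^2\le I(u,u)\le\iota\Gamma\|u\|+o_P(1)\|u\|^2.$$
Thus $\|u\|\le\iota\Gamma$. The case $\iota=0$ shows that $\hat J$ is invertible. The case $\iota=1$ gives solutions $\hat u_F$ with $\|\hat u_F\|\le\Gamma$. They satisfy $I(\hat u_F-u_F,u)=o_P(1)\|u\|$ uniformly, so that
$$\sup_F\|\hat u_F-u_F\|_2=o_P(1).\tag{21}$$

*Equicontinuity of $U^*$.* By (18),
$$U^*(0,v,0)=\int v\,dM^*-\int v\,\xi^*\,d\hat A,$$
where $M^*=\sum G_{ij}N_{ij}$ and
$$\xi^*(t)=\sum_i\Big(\sum_lY_{il}(t)e^{\hat\beta^\top Z_{il}}\Big)\sum_jG_{ij}\int_{(t,\tau]}\frac{1-\partial_y\hat r}{1+\hat H_i(s-)}\,dN_{ij}(s).$$
Given the data, $M^*(t)$ is a random walk evaluated at $N(t)$. So $n^{-1/2}\mathrm{osc}_\delta M^*$ is negligible by Donsker's theorem and Lemma A.2(b). By (19),
$$\mathbb E(\xi^*(t)^2\mid\mathrm{data})\le\Gamma\sum_i\frac{Q_in_i^2}{1+n_it}\le\frac{\Gamma n}t.$$
Since $d\hat A\le\Gamma\,dN/n$ and $\mathbb E\,dN(t)\le Cn\,dt$, we have $\int t^{-3/4}d\hat A=O_P(1)$. Therefore $\int|\xi^*|^{3/2}d\hat A=O_P(n^{3/4})$. Hölder's inequality on each cell gives
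$$\Big|\int(v-\Pi v)\,\xi^*\,d\hat A\Big|\le\Gamma\sqrt n\,\|v\|_{BV}(\mathrm{osc}_\delta\hat A)^{1/3}.$$
Together with (4), this shows that $\sup_{\|u\|\le1}|U^*(u-\Pi u)|$ is negligible.

*Conclusion.* By symmetry of $\hat J$, we have $\hat F(\hat J^{-1}U^*)=U^*(\hat u_F)$. By equicontinuity and (21), this differs negligibly from $U^*(\Pi u_F)$, uniformly in $F$.

Condition on the data and on $\mathcal W_m$. This does not change the bootstrap law. By Lemma 3.2, polarization and Lindeberg's theorem, the restriction of $U^*$ to the range of $\Pi$ is asymptotically centred Gaussian with covariance $I$. As in the proof of Theorem 2.5, the conditional law of $(U^*(\hat u_F))_F$ therefore merges with $\mathcal N_m$.

The Euclidean coordinates of $\mathcal E_m^*$ equal $U^*(\hat u_F)$. Its shape coordinates equal $U^*(\hat u_F)\hat A(\tau)/A^*(\tau)$, and $A^*(\tau)/\hat A(\tau)=1+O_P(m^{-1/2})$. Theorem 2.5(ii) completes the proof. ∎

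**Proof of Corollary 3.4.** Divide the four errors by $|V^{-1/2}(0,c_m^\top)^\top|$, $m^{-1/2}$, $n^{-1/2}$ and $m^{-1/2}$, respectively. Up to $o_P(1)$, each becomes a nonrandom linear image of $\mathcal E_m$. Its resampled version is the same image of $\mathcal E_m^*$.

These linear maps lie in a compact set that does not contain zero. For the survival function, this follows from $m\le n$, from $w(0,H,\theta_0)>0$, and from
$$1\le\sqrt m\,|V^{-1/2}(1,z^\top)^\top|\le C.$$
The centred Gaussian laws satisfying Theorem 2.5(iii) with a fixed bound also form a compact set, by Kolmogorov's tightness criterion.

The norm of a nondegenerate centred Gaussian element of a separable Banach space has a continuous distribution function that increases strictly on $[0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Section 11). By compactness and Theorem 3.3, the bootstrap quantile differs by $o_P(1)$ from the corresponding quantile under $\mathcal N_m$. The latter is $\mathcal W_m$-measurable. So Theorem 2.5(ii) shows that the coverage probability given $\mathcal W_m$ tends to $1-\alpha$ in probability. Now take expectations. ∎

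**Proof of Proposition 3.5.** Put $\|u\|_{-}^2=\sum_{i\ge2}s_i^2$. As in (3), $s_i^2\le p_i'\|u\|_-^2$ for $i\ge2$, with nonrandom weights whose sum is at most $d+3$. Apply Lemma A.2(d) to $\{2,\dots,m\}$ and to single clusters. This gives, uniformly in $u$,
$$\Big(\sum_{i\ge2}U_i(u)\Big)^2+\sum_{i\ge2}U_i(u)^2\le\Gamma\|u\|_-^2.$$
By Lemmas A.3(a), A.3(d) and 2.4,
$$\sum_{i\ge2}|\hat U_i(u)-U_i(u)|\le\Gamma\sum_{i\ge2}Q_i\sqrt{p_i}\,s_i\le\Gamma\|u\|_-.$$
The likelihood equations say that $\hat U_1=-\sum_{i\ge2}\hat U_i$. Hence $\sum_i\hat U_i(u)^2\le\Gamma\|u\|_-^2$.

Fix $l\in\{1,\dots,d\}$. Under the additional eigenvalue condition, $\sqrt n\,x_l$ is a bounded linear combination of the Euclidean functionals in $\mathcal F$. Let $u$ be the corresponding combination of the $\hat u_F$, so that $\hat J(u,u')=\sqrt n\,x_l'$ and $\|u\|\le\Gamma$. The bootstrap variance of $\sqrt n(\beta_l^*-\hat\beta_l)$ is then $\sum_i\hat U_i(u)^2$.

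Split $u=u_1+u_2$, where $u_1$ contains $x_0$ and $k$. The components of $u_2$ are $O_P(n^{-1/2})$, with $v$ measured in the $BV$ norm. Thus $\|u_2\|\le\Gamma$ and
$$\|u_2\|_-^2\le\Gamma(n-n_1)/n=o_P(1).$$
Since $\langle f,1\rangle_i=\bar f_i$, formula (9) gives
$$|\hat J(u_2,u_1)|\le\Gamma m\|u_1\|_\infty\|u_2\|_\infty\le\Gamma\sqrt{m/n}.$$
This tends to zero, because $m-1\le n-n_1$. But $\hat J(u,u_1)=0$, so $\hat J(u_1,u_1)=o_P(1)$. By Lemma 2.3(i), $\|u_1\|=\|u_1\|_2=o_P(1)$.

The bootstrap variance therefore vanishes, and the interval has length $o_P(n^{-1/2})$. By Theorem 2.5, $\sqrt n(\hat\beta_l-\beta_{0,l})$ is asymptotically conditionally Gaussian, with variance at least $1/\Gamma$. Hence the coverage probability tends to zero. ∎
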